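# On conditional quantile estimators for elliptical copulas with an unknown generator

Claude

*Autonomous unpublished manuscript*

**Abstract**

The usual copula-based estimators of conditional quantiles converge at rate $n^{-1/2}$ when the copula belongs to a known parametric family. We show that, for elliptical copulas, leaving the generator unspecified costs exactly a factor $\sqrt{\log n}$, for any fixed number of covariates. The margins are unknown and continuous, and the correlation matrix is unknown, nonsingular and not the identity. The generator is positive and locally Hölder of a known order $\beta>1$, with no condition on its tail. At a fixed interior covariate value other than the vector of medians, we construct a rank-based plug-in estimator whose error in probability level is of order $\sqrt{\log n/n}$. This error is described by a Brownian motion, run on a logarithmic scale around the median. The rate and the constant are locally asymptotically minimax, both at each level other than $1/2$ and uniformly over a central interval of levels. We also obtain uniform confidence bands that need no resampling.

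*Keywords:* Conditional quantile function, elliptical copula, minimax estimation, confidence band, Wicksell's problem

## 1. Introduction

A copula model separates the margins of a response $Y$ and of covariates $\mathbf X=(X_1,\dots,X_d)$ from their dependence, and the conditional quantiles of $Y$ can be computed from these two ingredients. Noh et al. [15] estimated them by weighted quantile regression, and Kraus and Czado [12] by a plug-in method. Rémillard et al. [16] proved that the two estimators have the same Gaussian limit at rate $n^{-1/2}$, and derived uniform confidence bands.

These results rest on a parametric copula, and a wrong family can give a badly biased regression [3]. As pointed out in [16], the nonparametric alternatives are slower. They lose a power of $n$ [1], even when a simplified vine removes the effect of the dimension [14]. For consistency under weak assumptions when $d=1$, see Schärer and Trutschnig [17].

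How much is the parametric assumption worth? We answer this question for elliptical copulas [4], which include the Gaussian and Student families and are indexed by a correlation matrix and a function $g$, the generator. Genest et al. [5] noted the lack of an estimation theory for $g$. Derumigny and Fermanian [2] proved that $g$ is identifiable under regularity conditions and proposed estimators, one of which they assessed by simulation. Zhao and Genest [19] studied the latent regression coefficients. These works do not give the optimal rate for conditional quantiles.

If $g$ has smoothness $\beta$, one might expect the rate $n^{-\beta/(2\beta+1)}$ of univariate density estimation. We prove that, under the conditions listed in the abstract (Assumption A below), the optimal rate is $\sqrt{\log n/n}$ at every level other than the median. The smoothness and the dimension enter only the constant, which we determine. The median can be estimated at rate $n^{-1/2}$.

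The logarithm comes from an Abel integral of $g$, as in Wicksell's problem of stereology. For that problem, Groeneboom and Jongbloed [8] found the rate $\sqrt{\log n/n}$, and Golubev and Levit [7] and Gili et al. [6] obtained efficiency results. Our smoothing of the Abel kernel and our least favorable perturbations are adapted from that literature. There are two further difficulties here. First, the elliptical radii are not observed, and computing them from the ranks requires the unknown generator. Second, the Abel integral involves the tail of $g$, where we have no accurate estimate of the radii. We handle the first by a reflection symmetry and the second by analyticity.

Section 2 describes the model and the estimator. Section 3 gives the limiting distribution, the matching lower bound and the confidence bands.

## 2. Estimation of conditional quantiles

We observe $n$ independent copies of $(Y,\mathbf X)$, with continuous margins $F_0,\dots,F_d$, and write $X_0=Y$. The copula is elliptical. This means that the latent vector $\mathbf Z$, with components $Z_j=G^{-1}\circ F_j(X_j)$, has density
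$$|\Sigma|^{-1/2}g(z^\top\Sigma^{-1}z),\qquad z\in\mathbb R^{d+1},$$
where $\Sigma$ is a correlation matrix and $G$ is the common distribution function of the $Z_j$. The covariate value $\mathbf x$ is fixed.

**Assumption A.** The matrix $\Sigma$ is positive definite and is not the identity. The function $g$ is positive on $[0,\infty)$ and belongs to the Hölder space $C^\beta[0,w]$ for every $w$, where $\beta>1$ is known. The vector $(F_1(x_1),\dots,F_d(x_d))$ lies in $(0,1)^d$ and differs from $(1/2,\dots,1/2)$.

### 2.1. Conditional quantiles for elliptical copulas

Let the subscript $X$ denote the covariate block, and put $\mathbf z=(G^{-1}\circ F_j(x_j))_{1\le j\le d}$. The scale of $\mathbf Z$ is arbitrary, and we fix it by requiring $\mathbf z^\top\Sigma_X^{-1}\mathbf z=1$. Set
$$W=\mathbf Z^\top\Sigma^{-1}\mathbf Z,\quad S=\mathbf Z_X^\top\Sigma_X^{-1}\mathbf Z_X,\quad \mu=\Sigma_{0X}\Sigma_X^{-1}\mathbf z,\quad \sigma^2=1-\Sigma_{0X}\Sigma_X^{-1}\Sigma_{X0}.$$
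Write $\kappa_k=\pi^{k/2}/\Gamma(k/2)$ and $\kappa=\kappa_{d+1}$. Then $W$ has density $\kappa w^{(d-1)/2}g(w)$ and is independent of $\mathbf Z/\sqrt W$. Each $Z_j^2/W$ has the Beta$(1/2,d/2)$ law.

Given $\mathbf X=\mathbf x$, the density of $(Z_0-\mu)/\sigma$ is proportional to $g(1+t^2)$. Define
$$I(\tau)=\int_0^\tau g(1+t^2)\,dt,\qquad \Lambda=I(\infty),\qquad H(\tau)=\frac12+\frac{I(\tau)}{2\Lambda}.$$
The conditional distribution function and the conditional quantile function of $Y$ are then
$$\mathcal H(y,\mathbf x)=H\Big\{\frac{G^{-1}\circ F_0(y)-\mu}{\sigma}\Big\},\qquad Q(\alpha,\mathbf x)=F_0^{-1}\circ G\{\mu+\sigma H^{-1}(\alpha)\}.\tag{1}$$

### 2.2. Estimation of the latent variables

Put $\lambda=\log\log n$, $m=\lceil n/\lambda\rceil$ and $e=\lambda m^{-1/2}$. This subsection uses only the first $m$ observations, called the pilot sample. The constructions below are well defined with probability tending to one. When they are not, the final estimator is set to $0$.

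Let $F_{mj}$ be the empirical margins. Let $\hat\Sigma_{jk}=\sin(\pi\hat\tau_{jk}/2)$, where $\hat\tau_{jk}$ is the empirical Kendall's tau. The same relation holds between the population quantities [13], so $\hat\Sigma-\Sigma=O_P(m^{-1/2})$.

Choose the pair $j<k$ maximizing $\hat\rho=|\hat\Sigma_{jk}|$. Let $(\hat U_i,\hat V_i)$ be its pseudo-observations, with $\hat V_i$ replaced by $1-\hat V_i$ if $\hat\Sigma_{jk}<0$. We use this pair to estimate $G_*(t)=G\{tG^{-1}(3/4)\}$.

Let $(U,V)$ be the corresponding uniform variables, and put $(A,B)=(G_*^{-1}(U),G_*^{-1}(V))$ and $\rho=|\Sigma_{jk}|$. Given $A$, the law of $B$ is symmetric about $\rho A$, so
$$(A,B)\overset{d}{=}(A,\,2\rho A-B).\tag{2}$$

#### 2.2.1. The central part of the latent margin

Let $\mathcal B$ be the countable class of functions $b$ on $[-1,1]$ with $b(0)=1/2$, $b(1)=3/4$ and $b'$ proportional to $\exp(\varphi)$, where $\varphi$ is even, continuous and piecewise linear with rational knots and values. Let $|b|$ be the Lipschitz constant of $\varphi$. For $r\in[0,1/2]$ and $t\in[0,1]$, set
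$$\Psi_m(b;r,t)=\frac1m\sum_{i=1}^m\mathbb I\{\tfrac12<\hat U_i\le b(r)\}\Big[\mathbb I\{\hat V_i\le b(t)\}-\mathbb I\{\hat V_i>b(2\hat\rho\, b^{-1}(\hat U_i)-t)\}\Big].$$
Let $\tilde G$ be the first element of $\mathcal B$, in a fixed enumeration, that minimizes $\|\Psi_m(b)\|_\infty+m^{-1/2}|b|$ to within $m^{-1/2}$.

#### 2.2.2. Extension to the real line

Identity (2) also lets us extend $\tilde G$ step by step, with upper and lower bounds. Put
$$\mathcal N=\{i\le m:\tilde G(1/2)\le\hat U_i\le3/4\},\qquad c_i=2\hat\rho\,\tilde G^{-1}(\hat U_i)\in[\hat\rho,2\hat\rho]\quad(i\in\mathcal N).$$
Let $R$ be the empirical distribution function of $(\hat V_i)_{i\in\mathcal N}$, with $R^{-1}=0$ on $(-\infty,0]$ and $R^{-1}=1$ on $(1,\infty)$. Set $G^\pm=\tilde G\pm e$ on $[-1,1]$ and, for $t>1$,
$$G^\pm(t)=R^{-1}\Big[\frac1{|\mathcal N|}\sum_{i\in\mathcal N}\mathbb I\{1-\hat V_i\le G^\pm(t-c_i\pm e)\pm e\}\pm e\Big]\pm e.\tag{3}$$
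This is a recursion, since $t-c_i\pm e\in[-1,t-\hat\rho/2]$ when $e$ is small. For $t<-1$, set $G^\pm(t)=1-G^\mp(-t)$.

Invert these bounds by
$$a^-(u)=\hat c\,\sup\{t\in\mathbb Q:G^+(t)\le u-e\},\qquad a^+(u)=\hat c\,\inf\{t\in\mathbb Q:G^-(t)\ge u+e\}.$$
Here $\hat c>0$ is chosen so that $\hat{\mathbf z}=(a^-\circ F_{mj}(x_j))_{1\le j\le d}$ satisfies $\hat{\mathbf z}^\top\hat\Sigma_X^{-1}\hat{\mathbf z}=1$. Compute $\hat\mu$ and $\hat\sigma$ from $\hat\Sigma$ and $\hat{\mathbf z}$.

Write $[t]_L$ for the point of $[-L,L]$ nearest to $t$. Let $L$ be the largest integer not exceeding $\lambda$ such that $[a^+(u)]_L-[a^-(u)]_L\le\lambda e$ for all $u\in[0,1]$. The data thus determine the range on which the latent variables are trusted. For each remaining observation, put
$$\hat Z_j=[a^-\circ F_{mj}(X_j)]_L,\qquad \hat W=\hat{\mathbf Z}^\top\hat\Sigma^{-1}\hat{\mathbf Z},\qquad \hat S=\hat{\mathbf Z}_X^\top\hat\Sigma_X^{-1}\hat{\mathbf Z}_X.$$

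### 2.3. Plug-in estimator

Let $\mathbb P_N$ denote the average over the last $N=n-m$ observations. Fix a smooth nonincreasing function $\chi$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$.

#### 2.3.1. Estimation of $I$

Let $K$ be a smooth even kernel supported on $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\lceil\beta\rceil$. Put $h=n^{-1/(2\beta+1)}$ and $K_h=K(\cdot/h)/h$. Define
$$\omega(z,w)=\frac{1-\sum_{j=0}^d\chi\{\lambda(1-z_j^2/w)\}}{1-(d+1)\,\mathrm E\chi\{\lambda(1-Z_0^2/W)\}},\qquad q(z,w)=\frac{\omega(z,w)}{\kappa w^{(d-1)/2}}.$$
The expectation is a known Beta integral, and it tends to zero. The weight $\omega$ discards the directions in which a hyperplane $\{z_j=\text{const}\}$ is tangent to an ellipsoid $\{W=\text{const}\}$. Set
$$\hat g(w)=\mathbb P_N\{q(\hat{\mathbf Z},\hat W)K_h(\hat W-w)\},\qquad \hat I(\tau)=\int_0^\tau\hat g(1+t^2)\,dt.$$

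#### 2.3.2. Estimation of $\Lambda$ and of the quantiles

Put $\chi_L(w)=\chi(4w/L^2)$ and $\psi(w)=\chi_L(w)-\chi(w-1)$. Then $\Lambda=\int_0^\infty\chi(t^2)g(1+t^2)\,dt+M(1+\nu)$, where
$$M=\int_2^\infty\frac{\psi(w)g(w)}{2\sqrt{w-1}}\,dw,\qquad \nu=\frac1M\int_2^\infty\frac{\{1-\chi_L(w)\}g(w)}{2\sqrt{w-1}}\,dw.$$

The term $\nu$ involves radii beyond the trusted range. We estimate it with a kernel of de la Vallée Poussin type, as used for analytic densities [9], localized by an Ehrenpreis cutoff [10]. Let $p=\lceil\log n\rceil$. Let $\vartheta$ be the indicator of $[-3/8,3/8]$ convolved $p$ times with the uniform density on $[-1/(8p),1/(8p)]$, and set
$$J(y)=\frac{\vartheta(y)}{2\pi}\int_{\mathbb R}\cos(uy)\,\chi\Big(\frac{|u|}{36p}\Big)du.$$
Define
$$\hat M=\mathbb P_N\frac{\psi(\hat W)}{2\kappa\hat W^{(d-1)/2}\sqrt{\hat W-1}},\qquad \hat\nu=\frac{\mathbb P_N[J(\hat S-1)\{1-\chi_L(\hat W)\}]}{\mathbb P_N[J(\hat S-1)\psi(\hat W)]},$$
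where the summand of $\hat M$ is zero for $\hat W\le2$. Put
$$\hat\Lambda=\int_0^\infty\chi(t^2)\hat g(1+t^2)\,dt+\hat M(1+\hat\nu).$$

Finally, let $\hat\tau(\alpha)=\operatorname{sgn}(2\alpha-1)\inf\{\tau\ge0:\hat I(\tau)\ge|2\alpha-1|\hat\Lambda\}$. The estimator suggested by (1) is
$$Q_n(\alpha,\mathbf x)=\inf\{y:\ a^-\circ F_{m0}(y)\ge\hat\mu+\hat\sigma\hat\tau(\alpha)\}.\tag{4}$$
It is nondecreasing in $\alpha$ and equivariant under increasing transformations of the variables.

## 3. Asymptotic behavior of the estimators

Fix a law $P^\circ$ satisfying Assumption A, with parameters $(\Sigma^\circ,g^\circ)$. Let $\mathcal P_\delta$ be the set of laws satisfying Assumption A, with arbitrary continuous margins, for which
$$\|\Sigma-\Sigma^\circ\|+\|g/g^\circ-1\|_{C^\beta[0,\infty)}\le\delta.$$
Throughout, $\delta$ is small and the law of the data may vary with $n$ within $\mathcal P_\delta$. All convergence statements are therefore uniform over $\mathcal P_\delta$.

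Constants $C$ depend neither on $n$ nor on the law in $\mathcal P_\delta$. Write $r_n=\sqrt{\log n/n}$, and let $\varepsilon$ stand for $\lambda^Cn^{-1/2}$, where $C$ may increase from line to line. Since $\beta>1$,
$$\varepsilon=o(r_n),\qquad \varepsilon h^{-3/2}\to0.\tag{5}$$

### 3.1. Convergence of the latent variables

**Lemma 1.** *Under Assumption A, $\sup_{|t|\le1}|\tilde G(t)-G_*(t)|=O_P(m^{-1/2})$.*

*Proof.* With probability tending to one, the selected pair has the correct sign, and $\rho$ and $\hat\rho$ are bounded away from $0$ and $1$. There are finitely many pairs, so we may treat the pair as fixed.

The densities of $A$ and $(A,B)$ are positive and locally Lipschitz. Indeed, each is a multiple of $g(y)$ or of $\int g(w)(w-y)_+^{k/2-1}dw$, with $1\le k\le d$ and $y$ a quadratic form. Split the integral with a smooth cutoff, then differentiate $g$ in the compactly supported part and the kernel in the other part.

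Fix $C_0$ and consider $b$ with $|b|\le C_0$. Then $b'$ and $1/b'$ are bounded and Lipschitz. Let $\Psi$ be defined like $\Psi_m$, with the average replaced by the expectation over $(U,V)$ and $\hat\rho$ held fixed.

The sets appearing in $\Psi$ are rectangles and regions above the graph of a function on an interval. These graphs lie in $[1/4,3/4]^2$, where $(U,V)$ has a bounded density, and the functions have uniformly Lipschitz derivatives. Such functions have sup-norm entropy $O(u^{-1/2})$ at scale $u$ [18, Theorem 2.7.1]. Hence the sets have $L^2$ bracketing entropy $O(1/u)$, and the empirical process indexed by them is bounded in probability.

Passing to pseudo-observations moves the boundaries by $O_P(m^{-1/2})$. Enclosing each set between two sets of the same kind gives
$$\sup_{|b|\le C_0}\|\Psi_m(b)-\Psi(b)\|_\infty=O_P(m^{-1/2}).\tag{6}$$

Put $\gamma=G_*^{-1}\circ b$ and $\eta(t)=\gamma(t)-t$. The function $\eta$ is odd and $\eta(1)=0$. Let $\Pi(\cdot\mid a)$ be the distribution function of $B$ given $A=a$. By (2),
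$$\begin{aligned}\Psi(b;r,t)&=\int_0^r\big[\Pi\{\gamma(2\hat\rho y-t)\mid\gamma(y)\}-\Pi\{2\rho\gamma(y)-\gamma(t)\mid\gamma(y)\}\big]b'(y)\,dy\\&=\int_0^r\Delta(y,t)\,w(y,t)\,dy,\end{aligned}\tag{7}$$
where
$$\Delta(y,t)=\eta(t)+\eta(2\hat\rho y-t)-2\rho\eta(y)+2(\hat\rho-\rho)y.$$
The factor $w$ is $b'(y)$ times an average of the conditional density over a segment. Both $w$ and $1/w$ are bounded and Lipschitz in $y$. Integration by parts therefore gives $|\int_0^r\Delta(y,t)dy|\le C\|\Psi(b)\|_\infty$.

Subtract the case $t=0$ and change variables to $2\hat\rho y$. With $E(t)=\int_0^t\eta$, an even function, and $D=C\|\Psi(b)\|_\infty$, we get
$$|r\eta(t)+E(r-t)-E(t)-E(r)|\le D,\qquad 0\le r\le\hat\rho,\quad 0\le t\le1.\tag{8}$$
This is an integrated form of Cauchy's functional equation. Its left side vanishes for linear $\eta$, so (8) also holds for $\bar\eta(t)=\eta(t)-t\eta(\hat\rho)/\hat\rho$ and its primitive.

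The terms involving $E$ are symmetric in $(r,t)$, and $\bar\eta(\hat\rho)=0$. Comparing (8) at $(\hat\rho,t)$ and $(t,\hat\rho)$ gives $\hat\rho|\bar\eta(t)|\le2D$ for $t\le\hat\rho$. For $t\ge\hat\rho$, taking $r=\hat\rho$ then gives
$$\hat\rho|\bar\eta(t)|\le3D+\int_0^t|\bar\eta|.$$
By Gronwall's inequality, $\|\bar\eta\|_\infty\le CD$. Since $\eta(1)=0$, we have $\eta(t)=\bar\eta(t)-t\bar\eta(1)$. Hence
$$\|b-G_*\|_\infty\le C\|\Psi(b)\|_\infty,\tag{9}$$
with $C$ depending on $C_0$.

There are $b_m\in\mathcal B$ with $|b_m|$ bounded and $\|b_m-G_*\|_\infty\le m^{-1/2}$. By (6) and (7), the criterion at $b_m$ is $O_P(m^{-1/2})$. Thus $|\tilde G|=O_P(1)$ and $\|\Psi_m(\tilde G)\|_\infty=O_P(m^{-1/2})$. Apply (6) and (9) with $C_0$ large. □

**Lemma 2.** *Under Assumption A, $\sup_{|t|\le t_0}|G^\pm(t)-G_*(t)|=O_P(e+m^{-1/2})$ for every fixed $t_0$. Moreover, $L\to\infty$ in probability and, with probability tending to one,*
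$$\|\hat\Sigma-\Sigma\|+|\hat\mu-\mu|+|\hat\sigma-\sigma|+\max_j\sup_y\big|[a^-\circ F_{mj}(y)]_L-[G^{-1}\circ F_j(y)]_L\big|\le\varepsilon.\tag{10}$$

*Proof.* By Lemma 1, $\mathcal N$ consists of the indices for which $A_i$ lies in an interval with endpoints within $O_P(m^{-1/2})$ of $1/2$ and $1$. Put $R_0(t)=P(B\le t\mid 1/2\le A\le1)$. Intersections of a strip with a half-plane form a VC class. By (2), the empirical distribution functions of $(B_i)_{i\in\mathcal N}$ and $(2\rho A_i-B_i)_{i\in\mathcal N}$ are thus both within $O_P(m^{-1/2})$ of $R_0$, uniformly on $\mathbb R$.

Let $D_m$ be the largest of the distance between these two empirical functions, the error in Lemma 1, $\max_j\|F_{mj}-F_j\|_\infty$ and $\max_{i\in\mathcal N}|c_i-2\rho A_i|$. Then $D_m=O_P(m^{-1/2})$. Note that
$$2\rho A_i-B_i\le t\iff1-V_i\le G_*(t-2\rho A_i).\tag{11}$$

The first claim holds for $t_0=1$. Suppose that it holds for some $t_0\ge1$, and let $t_0<t\le t_0+\rho/3$. By (11), the argument of $R^{-1}$ in (3) is $R_0(t)+O_P(e+m^{-1/2})$, uniformly in such $t$. On compact sets, $R\circ G_*=R_0+O_P(m^{-1/2})$, and $R_0'$ and $G_*'$ are bounded above and away from zero. The claim follows for $t_0+\rho/3$, and hence for all $t_0$.

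Next we show that $G^-\le G_*\le G^+$ on all of $\mathbb R$ when $D_m<e$, an event whose probability tends to one. This holds on $[-1,1]$. Suppose that it holds at the arguments used in (3) to compute $G^\pm(t)$. By (11), the argument of $R^{-1}$ for $G^+(t)$ strictly exceeds the proportion of $i\in\mathcal N$ with $V_i\le G_*(t)$. The corresponding quantile of the $V_i$ therefore exceeds $G_*(t)$, and that of the $\hat V_i$ differs from it by at most $e$. So $G^+(t)\ge G_*(t)$. The lower bound is obtained in the same way, and induction and symmetry complete the argument.

Put $c=G^{-1}(3/4)$. On the same event,
$$a^-\circ F_{mj}\le(\hat c/c)\,G^{-1}\circ F_j\le a^+\circ F_{mj}\quad\text{everywhere}.\tag{12}$$
The bounds on $G^\pm$ give $a^\pm/\hat c=G_*^{-1}+O_P(e)$ on compact subsets of $(0,1)$. Hence $\hat c-c$, $\hat\mu-\mu$ and $\hat\sigma-\sigma$ are $O_P(e)$.

Since $a^\pm$ are nondecreasing, each fixed integer satisfies the condition defining $L$ with probability tending to one. Thus $L\to\infty$. Finally, by (12) and the definition of $L$, the last term of (10) is at most $\lambda e+CL|\hat c-c|$. □

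**Remark 1.** The first claim of Lemma 2 and its proof remain valid with $m=n$ and $e=0$. The resulting estimator of $G_*$, and its inverse defined by first passage from the origin, are then $\sqrt n$-consistent on compact sets. By (1), the conditional median depends only on $\Sigma$, $G_*$ and the margins. Its plug-in estimator therefore has level $1/2+O_P(n^{-1/2})$.

### 3.2. Convergence of the plug-in estimator

We measure the error by the level $\mathcal H\{Q_n(\alpha,\mathbf x),\mathbf x\}$ actually attained, so that $Y$ need not have a density. Put $\bar\alpha=\min(\alpha,1-\alpha)$ and
$$v^2=\frac{g(1)}{4(2\beta+1)\kappa\Lambda^2},\qquad \theta_n(\alpha)=\frac{\log\{1+(2\alpha-1)^2/h\}}{\log(1+1/h)}.$$
Let $\mathbb B$ be a standard Brownian motion on $[0,1]$.

**Theorem 1.** *Suppose that Assumption A holds and let $0<\alpha_0<1/2$. There are processes $\mathbb B_n\rightsquigarrow\mathbb B$ in $C[0,1]$ such that, uniformly in $\alpha\in[\alpha_0,1-\alpha_0]$,*
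$$\frac{\mathcal H\{Q_n(\alpha,\mathbf x),\mathbf x\}-\alpha}{\bar\alpha\,v\,r_n}=\operatorname{sgn}(1-2\alpha)\,\mathbb B_n\{\theta_n(\alpha)\}+o_P(1).\tag{13}$$
*In particular, the left side converges in law to $N(0,1)$ for each fixed $\alpha\ne1/2$, and the supremum of its absolute value converges in law to $\sup_{[0,1]}|\mathbb B|$.*

*Proof.* Fix $\bar\tau\ge2$ exceeding $H^{-1}(1-\alpha_0)+1$ throughout $\mathcal P_\delta$. We condition on a pilot sample for which (10) holds and $L^2>2\bar\tau^2+8$. Expectations below are conditional on this sample.

Since $W\ge\max_jZ_j^2$, and similarly for $\hat W$, $S$ and $\hat S$, (10) implies
$$\big|\hat W\wedge\tfrac{L^2}2-W\wedge\tfrac{L^2}2\big|+\big|\hat S\wedge\tfrac{L^2}2-S\wedge\tfrac{L^2}2\big|\le\varepsilon.\tag{14}$$

Write $\omega=\omega(\mathbf Z,W)$, $q=q(\mathbf Z,W)$ and $\hat q=q(\hat{\mathbf Z},\hat W)$. The off-diagonal entries of $\Sigma$ are bounded away from $\pm1$, so for large $n$ at most one term of the sum defining $\omega$ is nonzero. Hence $0\le\omega\le2$, and $\omega=0$ whenever $Z_j^2\ge(1-1/\lambda)W$ for some $j$. Also $\omega$ is independent of $W$, with $\mathrm E\omega=1$ and $\mathrm E\omega^2\to1$.

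For $0\le\tau\le\bar\tau$, we have $\hat I(\tau)=\mathbb P_N\{\hat q\,k_\tau(\hat W-1)\}$, where
$$k_\tau(y)=\int_0^{\tau^2}\frac{K_h(y-u)}{2\sqrt u}\,du.$$
This function is supported in $[-h,\tau^2+h]$. For $l=0,1,2$, it satisfies $|k_\tau^{(l)}(y)|\le Ch^{-l}(|y|+h)^{-1/2}$. At distance more than $h$ from both $0$ and $\tau^2$, the bound improves to $C(|y|+h)^{-l-1/2}$. Consequently,
$$\int\sup_{|y'-y|\le h}|k_\tau^{(l)}(y')|\,dy\le C\max(1,h^{1/2-l}).\tag{15}$$

*Step 1: the estimation of the latent variables is negligible.* Let $D_\tau=\hat q\,k_\tau(\hat W-1)-q\,k_\tau(W-1)$. By (14), it vanishes unless $1/2\le W\le\bar\tau^2+2$. On that set, $|\hat q-q|\le\varepsilon$, and almost surely $\hat Z_j=Z_j+\eta_j(Z_j)$ for measurable functions $\eta_j$ bounded by $\varepsilon$. Thus
$$\hat W-W=2\sum_j(\Sigma^{-1}\mathbf Z)_j\,\eta_j(Z_j)+\mathbf Z^\top(\hat\Sigma^{-1}-\Sigma^{-1})\mathbf Z+O(\varepsilon^2).$$
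By Taylor's formula and (15), $\mathrm ED_\tau$ equals $O(\varepsilon+\varepsilon^2h^{-3/2})$ plus a bounded number of terms
$$\mathrm E\{\zeta(Z_j)\,\pi(\mathbf Z)\,q\,k_\tau'(W-1)\},\tag{16}$$
where $|\zeta|\le\varepsilon$ and $\pi$ is a monomial of degree at most two.

The function $\zeta$ is not smooth, so we integrate by parts inside the hyperplanes $\{z_j=\text{const}\}$. The vector field $V(z)=z-z_j\Sigma_{\cdot j}$ has zero $j$th component. It satisfies $V\cdot\nabla W=2(W-z_j^2)$, which is at least $1/\lambda$ on the support of the integrand. With $\Phi=|\Sigma|^{-1/2}\pi q\,g(W)/\{2(W-z_j^2)\}$, expression (16) equals
$$\int\zeta(z_j)\,\Phi V\cdot\nabla\{k_\tau(W-1)\}\,dz=-\int\zeta(z_j)\,k_\tau(W-1)\operatorname{div}(\Phi V)\,dz.$$
Since $g$ is continuously differentiable, $|\operatorname{div}(\Phi V)|\le\lambda^C$ where $k_\tau(W-1)\neq0$. By (15) and (5), $\sup_\tau|\mathrm ED_\tau|\le\varepsilon$.

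For the fluctuations, note that $D_0=0$ and
$$|\partial_\tau D_\tau|\le C\varepsilon h^{-2}\,\mathbb I(|W-1-\tau^2|\le2h).\tag{17}$$
The right side has $L^2$ norm at most $C\varepsilon h^{-3/2}$. Integrating over $\tau$ gives $\mathrm E\sup_\tau|(\mathbb P_N-\mathrm E)D_\tau|=o(n^{-1/2})$.

*Step 2: the smoothing bias is negligible.* We have
$$\mathrm E\{q\,k_\tau(W-1)\}-I(\tau)=\int_0^{\tau^2}\frac{(K_h*g-g)(1+u)}{2\sqrt u}\,du.$$
The function $K_h*g-g$ is $O(h^\beta)$. It has a primitive that is $O(h^{\beta+1})$, namely the smoothing error of a primitive of $g$. Use the first bound for $u\le h$, and integrate by parts for $u>h$. The bias is then $O(h^{\beta+1/2})=O(n^{-1/2})$. Together with Step 1, this gives
$$\sup_{0\le\tau\le\bar\tau}|\hat I(\tau)-I(\tau)-\xi_n(\tau)|=O_P(\varepsilon),\qquad \xi_n(\tau)=(\mathbb P_N-\mathrm E)\{q\,k_\tau(W-1)\}.\tag{18}$$

*Step 3: the Brownian limit.* Compare $k_\tau(y)$ with $\mathbb I(0<y\le\tau^2)/(2\sqrt{y+h})$. Their difference is $O(h^{-1/2})$ within $2h$ of $0$ or $\tau^2$, and $O\{h(|y|+h)^{-3/2}\}$ elsewhere. It is therefore bounded in $L^2(\mathbb R)$. Since $g(1+y)=g(1)+O(|y|)$ and the means are bounded,
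$$N\operatorname{Cov}\{\xi_n(\tau),\xi_n(\tau')\}=\frac{g(1)}{4\kappa}\log\Big\{1+\frac{(\tau\wedge\tau')^2}h\Big\}+o(\log n),\tag{19}$$
uniformly in $\tau,\tau'$. Define $\mathbb B_n$ on $[0,1]$ by
$$\mathbb B_n\{t_n(\tau)\}=\frac{\xi_n(\tau)}{\Lambda vr_n},\qquad t_n(\tau)=\frac{\log(1+\tau^2/h)}{\log(1+\bar\tau^2/h)}.$$
By (19), its covariance converges uniformly to that of $\mathbb B$.

We use the central limit theorem for classes changing with $n$ [18, Theorems 2.11.1 and 2.11.22]. Besides convergence of the covariance, it suffices to check the following three conditions.

- The envelopes are bounded in $L^2$ and uniformly $o(\sqrt n)$. This holds for $C(\log n)^{-1/2}(|W-1|+h)^{-1/2}$.
- The $L^2$ increments over index intervals of length $\delta_n$ tend to zero uniformly whenever $\delta_n\to0$. This follows from (19) and the boundedness of the means.
- The covering numbers are uniformly polynomial. Splitting $K$ into its positive and negative parts writes $q\,k_\tau$ as a difference of two families monotone in $\tau$, each of which is a VC-subgraph class of index at most two.

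Hence $\mathbb B_n\rightsquigarrow\mathbb B$.

*Step 4: the tail is negligible.* The summand of $\hat M$ is a bounded Lipschitz function of $\hat W\wedge L^2/2$, uniformly in $L$. By (14), $\hat M=M+O_P(\varepsilon)$. Moreover $M$ is bounded above and away from zero, and $\nu\le CL^{-d}$, because $\int w^{(d-1)/2}g(w)dw=1/\kappa$.

For a bounded function $\phi$ vanishing on $[0,2]$, put
$$f_\phi(y)=\kappa_d(1+y)^{d/2-1}\int_2^\infty\frac{\phi(w)g(w)}{\sqrt{w-1-y}}\,dw.$$
The variable $\mathrm E\{\phi(W)\mid\mathbf X\}$ is a function of $S$, and $f_\phi(y)$ is its value at $S=1+y$ times the density of $S$ there. Whatever the smoothness of $g$, the function $f_\phi$ is holomorphic in the unit disc and bounded by $C\|\phi\|_\infty$ for $|y|\le3/4$.

The cutoff $\vartheta$ is supported in $[-1/2,1/2]$, equals $1$ near $0$, and satisfies $|\vartheta^{(k)}|\le(8p)^k$ for $k\le p$. By Cauchy's estimates, $|f_\phi^{(k)}|\le C\|\phi\|_\infty(4p)^k$ on its support for $k\le p$. Leibniz's rule then bounds the Fourier transform of $\vartheta f_\phi$ at $u$ by $C\|\phi\|_\infty(12p/|u|)^p$. Fourier inversion gives
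$$\Big|\int Jf_\phi-f_\phi(0)\Big|\le C\|\phi\|_\infty\int_{|u|>36p}\Big(\frac{12p}{|u|}\Big)^pdu\le\frac{C\|\phi\|_\infty}n.\tag{20}$$
Since $\chi(|\cdot|)$ is smooth and compactly supported, we also have
$$|J(y)|+|J'(y)|/p\le Cp(1+p|y|)^{-3}.\tag{21}$$
As $p\varepsilon\to0$, this bound is stable under shifts of size $\varepsilon$.

Now take $\phi=1-\chi_L-\nu\psi$, so that
$$\hat\nu-\nu=\frac{\mathbb P_N\{J(\hat S-1)\phi(\hat W)\}}{\mathbb P_N\{J(\hat S-1)\psi(\hat W)\}}.$$
By the definition of $\nu$, $f_\phi(0)=0$, and hence $|f_\phi(y)|\le C|y|$ for $|y|\le3/4$.

Consider the mean of the numerator. Replacing $\hat W$ by $W$ changes it by at most $C\varepsilon$, by (14) and (21). Since $\hat S$ is a function of $\mathbf X$, we may then condition on $\mathbf X$. Replacing $\hat S$ by $S$ changes the mean by at most
$$C\varepsilon\int p^2(1+p|y|)^{-3}|y|\,dy\le C\varepsilon.$$
By (20), the mean is therefore $O(\varepsilon)$. Since $|f_{\phi^2}|\le CL^{-d}$ on $[-3/4,3/4]$, the variance of the numerator is at most $Cp(L^{-d}+\varepsilon^2)/N$. This is $o_P(r_n^2)$ because $L\to\infty$.

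The same estimates, without the factor $|y|$, show that the denominator is $f_\psi(0)+o_P(1)=2\kappa_dM+o_P(1)$. Thus $\hat\nu-\nu=o_P(r_n)$.

The first term of $\hat\Lambda$ is the average of $\hat I(\tau)$ under the probability measure $-d\{\chi(\tau^2)\}$ on $[1,\sqrt2]$. On this interval $t_n\to1$ uniformly. By (18) and Step 3,
$$\hat\Lambda-\Lambda=\Lambda vr_n\{\mathbb B_n(1)+o_P(1)\}.\tag{22}$$

*Step 5: inversion.* Let $1/2\le\alpha\le1-\alpha_0$ and write $\hat\tau=\hat\tau(\alpha)$. With probability tending to one, $\hat\tau\le\bar\tau$ and $\hat I(\hat\tau)=(2\alpha-1)\hat\Lambda$ for all such $\alpha$. By (18) and (22),
$$H(\hat\tau)-\alpha=-\frac{vr_n}2\big[\mathbb B_n\{t_n(\hat\tau)\}-(2\alpha-1)\mathbb B_n(1)+o_P(1)\big].\tag{23}$$
In particular, $\hat\tau=H^{-1}(\alpha)+O_P(r_n)$ uniformly.

Now $r_n=o(\sqrt h)$, and $H^{-1}(\alpha)/(2\alpha-1)$ is bounded above and away from zero. Hence $t_n(\hat\tau)=\theta_n(\alpha)+o_P(1)$ uniformly. Also $(2\alpha-1)[\mathbb B_n(1)-\mathbb B_n\{\theta_n(\alpha)\}]=o_P(1)$ uniformly, since $\theta_n\to1$ uniformly outside any neighborhood of $1/2$. So (23) equals $-(1-\alpha)vr_n\mathbb B_n\{\theta_n(\alpha)\}+o_P(r_n)$. Levels below $1/2$ follow by symmetry.

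Finally, (4), (10) and the continuity of $F_0$ give $G^{-1}\circ F_0\{Q_n(\alpha,\mathbf x)\}=\mu+\sigma\hat\tau(\alpha)+O_P(\varepsilon)$ uniformly. By (1), this proves (13). □

**Remark 2.** Suppose that the law is fixed and that $F_0$ has a positive continuous density near $Q(\alpha,\mathbf x)$, with $\alpha\ne1/2$. Let $f$ be the conditional density of $Y$ at that point. Theorem 1 and the Delta method give
$$\sqrt{n/\log n}\,\{Q_n(\alpha,\mathbf x)-Q(\alpha,\mathbf x)\}\rightsquigarrow N(0,\bar\alpha^2v^2/f^2).$$

**Remark 3.** Suppose that the copula happens to be Gaussian, and let $s$ be the squared Mahalanobis norm of the normal scores of $\mathbf x$. Then
$$v^2=\frac{\Gamma\{(d+1)/2\}\,(2/s)^{(d-1)/2}\exp(s/2)}{\pi(2\beta+1)}.$$
At the typical value $s=d$, this is equivalent to $\sqrt{d/\pi}/(2\beta+1)$ for large $d$. At such points, the constant too grows only slowly with the dimension.

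### 3.3. Optimality of the rate and of the constant

Let $\ell$ be a bounded, continuous, nondecreasing function on $[0,\infty)$. For a set $\mathcal A$ of levels and an estimator $T_n$ of $Q(\cdot,\mathbf x)$, define
$$\mathcal R_\delta(T_n)=\sup_{P\in\mathcal P_\delta}\mathrm E_P\,\ell\Big(\sup_{\alpha\in\mathcal A}\frac{|\mathcal H_P\{T_n(\alpha),\mathbf x\}-\alpha|}{\bar\alpha\,r_n}\Big).$$

**Theorem 2.** *Let $P^\circ$ satisfy Assumption A, and let $v$ be computed at $P^\circ$. Take either $\mathcal A=\{\alpha\}$ with $\alpha\ne1/2$ and $\Xi=|\mathbb B(1)|$, or $\mathcal A=[\alpha_0,1-\alpha_0]$ with $0<\alpha_0<1/2$ and $\Xi=\sup_{[0,1]}|\mathbb B|$. Then*
$$\lim_{\delta\downarrow0}\liminf_{n\to\infty}\inf_{T_n}\mathcal R_\delta(T_n)=\lim_{\delta\downarrow0}\limsup_{n\to\infty}\mathcal R_\delta(Q_n)=\mathrm E\,\ell(v\,\Xi).$$
*The lower bound remains true if $\Sigma$ and the transformations $G^{-1}\circ F_j$ are known.*

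*Proof.* Theorem 1 holds along every sequence in $\mathcal P_\delta$, and $v$ varies by $O(\delta)$ over this set. This gives the upper bound.

For the lower bound, let $g$, $I$, $\Lambda$, $H$ and $\mathcal H$ refer to $P^\circ$. Fix an integer $k\ge1$ and put $h_i=h^{1-i/k}$. For $1\le i\le k$, set $\zeta_i(w)=0$ if $w\le1$, and
$$\zeta_i(w)=\frac{\chi\{(w-1)/h_i\}-\chi\{(w-1)/h_{i-1}\}}{\sqrt{w-1}},\qquad w>1.$$
Put $\varsigma^2=\kappa g(1)\log(1/h)$. Direct integration gives
$$\mathrm E\zeta_i(W)=O(1),\qquad \operatorname{Cov}\{\zeta_i(W),\zeta_j(W)\}=\mathbb I(i=j)\,\varsigma^2/k+O(1).$$
For $t\in\mathbb R^k$, let $P_t$ have the same $\Sigma$ and the same transformations as $P^\circ$, and the generator
$$g_t=g\Big[1+\frac k{\varsigma\sqrt n}\sum_{i=1}^kt_i\{\zeta_i-\mathrm E\zeta_i(W)\}\Big].$$
We have $\|\zeta_i\|_{C^\beta}\le Ch^{-\beta-1/2}=C\sqrt n$ and $\varsigma\to\infty$. Hence $P_t\in\mathcal P_\delta$ for large $n$.

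The scores $k\{\zeta_i(W)-\mathrm E\zeta_i(W)\}/\varsigma$ are uniformly $o(\sqrt n)$, and their covariance matrix tends to $k$ times the identity. Expanding the logarithm of the likelihood ratio shows that this family is locally asymptotically normal with that information matrix.

The local asymptotic minimax theorem [18, Theorem 3.11.5] bounds the limiting maximal risk, over large finite sets of $t$, from below by the risk of the Gaussian error whose covariance is the inverse information. For the partial sums $u_i=t_1+\dots+t_i$, this Gaussian error has the law of $(\mathbb B(i/k))_{i\le k}$. Thus, for any estimators $\hat u_i$,
$$\sup_{\mathcal T\text{ finite}}\liminf_{n\to\infty}\max_{t\in\mathcal T}\mathrm E_{P_t}\ell\big(v\max_i|\hat u_i-u_i|\big)\ge\mathrm E\,\ell\big(v\max_i|\mathbb B(i/k)|\big).\tag{24}$$

By symmetry, we may assume that $\mathcal A$ contains a level $\alpha>1/2$. Put $\alpha_i=1/2+(\alpha-1/2)\sqrt{h_i}$ for $1\le i\le k$, so that $\alpha_k=\alpha$. If $\tau=H^{-1}(\alpha_i)+O(r_n)$, then $\tau$ is of exact order $\sqrt{h_i}$, and
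$$\int_0^\tau\zeta_j(1+y^2)g(1+y^2)\,dy=\mathbb I(j\le i)\frac{g(1)\log(1/h)}{2k}+O(1).$$
The same formula holds for $\tau=\infty$ with $i=k$. Hence, for fixed $t$,
$$I_t(\tau)-I(\tau)=\Lambda vr_n\{u_i+o(1)\},\qquad \Lambda_t-\Lambda=\Lambda vr_n\{u_k+o(1)\}.$$
Since $\alpha_i\to1/2$ for $i<k$, it follows for every $i$ that
$$H_t(\tau)-H(\tau)=(1-\alpha_i)vr_n\{u_i+o(1)\}.\tag{25}$$
The same integrals show that $\|H_t-H\|_\infty=O(r_n)$.

Given $T_n$, define
$$\hat u_i=\frac{\alpha_i-\mathcal H\{T_n(\alpha_i),\mathbf x\}}{(1-\alpha_i)vr_n}.$$
Under $P_t$, the normalized error of $T_n$ at level $\alpha_i$ is always $-v\hat u_i+O(1)$. By (25), it equals $v(u_i-\hat u_i)+o(1)$, uniformly for bounded $\hat u_i$. The function $\ell$ is uniformly continuous and has a limit at infinity. So the loss over the levels $\alpha_1,\dots,\alpha_k$ differs from the loss in (24) by $o(1)$, uniformly in the data.

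For a single level, take $k=1$. For an interval, all the $\alpha_i$ belong to $\mathcal A$, and we let $k\to\infty$. □

### 3.4. Construction of a uniform confidence band for $Q$

Put $\hat v^2=|\hat g(1)|/\{4(2\beta+1)\kappa\hat\Lambda^2\}$. For $c>0$, set $\alpha^\pm=\alpha\pm c\,\bar\alpha\,\hat v\,r_n$.

**Theorem 3.** *Under Assumption A, for $0<\alpha_0<1/2$,*
$$P\big\{Q_n(\alpha^-,\mathbf x)<Q(\alpha,\mathbf x)\le Q_n(\alpha^+,\mathbf x)\ \text{for all }\alpha\in[\alpha_0,1-\alpha_0]\big\}\to P\Big(\sup_{[0,1]}|\mathbb B|\le c\Big).$$

*Proof.* By (17) at $\tau=0$, $\hat g(1)$ differs by $O_P(\varepsilon/h)$ from the kernel estimator $\mathbb P_N\{qK_h(W-1)\}$, which is consistent for $g(1)$. With (22), this gives $\hat v/v\to1$ in probability.

Since $r_n=o(\sqrt h)$, we have $\theta_n(\alpha^\pm)-\theta_n(\alpha)=o_P(1)$ uniformly. If $1/2$ lies between $\alpha$ and $\alpha^\pm$, both values of $\theta_n$ are $o_P(1)$, so the change of sign in (13) has no effect. Theorem 1, applied on a slightly larger interval, yields
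$$\frac{\mathcal H\{Q_n(\alpha^\pm,\mathbf x),\mathbf x\}-\alpha}{\bar\alpha\,v\,r_n}=\pm c+\operatorname{sgn}(1-2\alpha)\mathbb B_n\{\theta_n(\alpha)\}+o_P(1)$$
uniformly in $\alpha$. To conclude, note that $Q(\alpha,\mathbf x)\le y$ if and only if $\mathcal H(y,\mathbf x)\ge\alpha$, and that $\sup|\mathbb B|$ has a continuous law. □

An asymptotic $95\%$ band is obtained with $c\approx2.24$. At a single level $\alpha\ne1/2$, the same proof gives $c\approx1.96$. No estimate of the density of $Y$ is needed.

## 4. Conclusion

Under Assumption A, knowing the parametric family of an elliptical copula improves the rate for conditional quantiles by exactly a factor $\sqrt{\log n}$ at levels other than $1/2$. The median keeps the rate $n^{-1/2}$ without this knowledge. The unknown marginal transformations, the unknown correlation matrix and the unknown tail of the generator add nothing to the first-order risk.

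The results concern a fixed dimension and a fixed covariate value. Their remainder terms vanish slowly, and the tuning sequences were chosen to keep the proofs simple. No claim is made about accuracy in small samples.

## References

[1] P. Chaudhuri. Nonparametric estimates of regression quantiles and their local Bahadur representation. Ann. Statist., 19:760–777, 1991.

[2] A. Derumigny and J.-D. Fermanian. Identifiability and estimation of meta-elliptical copula generators. J. Multivariate Anal., 190:104962, 2022.

[3] H. Dette, R. Van Hecke, and S. Volgushev. Some comments on copula-based regression. J. Amer. Statist. Assoc., 109:1319–1324, 2014.

[4] H.-B. Fang, K.-T. Fang, and S. Kotz. The meta-elliptical distributions with given marginals. J. Multivariate Anal., 82:1–16, 2002.

[5] C. Genest, A.-C. Favre, J. Béliveau, and C. Jacques. Metaelliptical copulas and their use in frequency analysis of multivariate hydrological data. Water Resour. Res., 43:W09401, 2007.

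[6] F. Gili, G. Jongbloed, and A. van der Vaart. Adaptive and efficient isotonic estimation in Wicksell's problem. J. Nonparametr. Stat., 2024.

[7] G. K. Golubev and B. Y. Levit. Asymptotically efficient estimation in the Wicksell problem. Ann. Statist., 26:2407–2419, 1998.

[8] P. Groeneboom and G. Jongbloed. Isotonic estimation and rates of convergence in Wicksell's problem. Ann. Statist., 23:1518–1542, 1995.

[9] R. Hasminskii and I. Ibragimov. On density estimation in the view of Kolmogorov's ideas in approximation theory. Ann. Statist., 18:999–1010, 1990.

[10] L. Hörmander. The Analysis of Linear Partial Differential Operators I. Springer, Berlin, 1983.

[11] J. L. Horowitz. Semiparametric estimation of a regression model with an unknown transformation of the dependent variable. Econometrica, 64:103–137, 1996. (An earlier instance of $\sqrt n$ estimation of an unknown transformation, in a different model from that of Lemma 1.)

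[12] D. Kraus and C. Czado. D-vine copula based quantile regression. Comput. Statist. Data Anal., 110:1–18, 2017.

[13] F. Lindskog, A. McNeil, and U. Schmock. Kendall's tau for elliptical distributions. In Credit Risk: Measurement, Evaluation and Management, pages 149–156. Physica, Heidelberg, 2003.

[14] T. Nagler and C. Czado. Evading the curse of dimensionality in nonparametric density estimation with simplified vine copulas. J. Multivariate Anal., 151:69–89, 2016.

[15] H. Noh, A. El Ghouch, and I. Van Keilegom. Semiparametric conditional quantile estimation through copula-based multivariate models. J. Bus. Econom. Statist., 33:167–178, 2015.

[16] B. Rémillard, B. Nasri, and T. Bouezmarni. On copula-based conditional quantile estimators. Statist. Probab. Lett., 128:14–20, 2017.

[17] K. Schärer and W. Trutschnig. Estimating conditional distributions via Sklar's theorem and empirical checkerboard approximations, with consequences to nonparametric regression. arXiv:2602.01144, 2026.

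[18] A. W. van der Vaart and J. A. Wellner. Weak Convergence and Empirical Processes. Springer, New York, 1996.

[19] Y. Zhao and C. Genest. Inference for elliptical copula multivariate response regression models. Electron. J. Stat., 13:911–984, 2019.
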